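# Near-Optimal Space for Every Frequency Statistic over Sub-Sampled Streams

Claude

*Autonomous unpublished manuscript*

**Abstract** A monitor sees each element of a stream independently with probability $p$, has $s$ bits of memory, and must estimate a statistic $\sum_i g(f_i)$ of the frequencies in the original stream. We determine the best possible additive error for every $g$, $p$ and $s$, up to logarithmic factors and a constant factor in the size of the stream. It is the error achievable with unlimited memory plus the value of an explicit convex program. A single sketch, which does not depend on $g$, attains it. We also find the exact exponent for distinct elements, entropy and the fractional moments below two. On streams with enough distinct items, accuracy $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-2\max\{1,(1-p)/p\}})$ bits for each fixed $p$. Finally, polynomials are the only functions $g$ for which the space can be polynomial in $1/p$.

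**Keywords** data streams, sub-sampling, universal sketches, lower bounds

## 1 Introduction

A router running sampled NetFlow loses information twice. It discards most packets unseen, and it compresses the remaining ones into a small summary. McGregor, Pavan, Tirthapura and Woodruff [19] asked how these two losses interact. For the integer moments $F_k$, $k\ge2$, they showed that sampling at rate $p$ increases the space by a factor of at most about $1/p$, provided that the sample is large enough. For distinct elements and entropy they gave coarse approximations in small space.

This leaves two questions. When the sample contains enough information for an accurate estimate, how much memory does it take to extract it? And what should a monitor store if it does not know which statistic will be requested? We answer both for additive estimation of arbitrary sums over the frequencies. The mild cost for integer moments turns out to be exceptional: for distinct elements and entropy, the cost is exponential in $1/p$.

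### 1.1 Problem Setting

We use the model of [19]. The *original stream* $P$ is an arbitrary sequence over $[m]$, in which item $i$ occurs $f_i$ times. Each element is kept independently with a known probability $p\in(0,1]$, giving the *sampled stream* $L$. An algorithm makes one pass over $L$ and estimates
$$G(P)=\sum_i g(f_i),$$
where $g:\mathbb N\to\mathbb R$ is any function with $g(0)=0$. Probabilities are over the sampling and the algorithm's coins.

### 1.2 Our Results

1. **All Frequency Statistics:** Suppose that some $s$-bit algorithm estimates $G$ within $\Delta$ on streams of length at most $Kn$, for an absolute constant $K$. Then one fixed sketch of $O(s\log n\log(mn))$ bits estimates $G$ within $O(\Delta\log n)$ on streams of length at most $n$. The constants depend on neither $g$ nor $p$. We also characterize the optimal error, and we allow length to be replaced by any concave measure of stream size. See Section 3.

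2. **Distinct Elements, Entropy and Fractional Moments:** Let
$$\alpha=\max\{1,(1-p)/p\}.$$
For fixed $p$ and streams with enough distinct items, the space complexity of $F_0$, of entropy, and of $F_k$ for non-integer $0<k<2$ is $\varepsilon^{-2\alpha}$ up to polylogarithmic factors. Thus dropping half of the stream is essentially free, while keeping a tenth raises the space from $\varepsilon^{-2}$ to $\varepsilon^{-18}$. For fixed small $\varepsilon$, the dependence on $p$ is $2^{\Theta(1/p)}$. The lower bound holds for every non-integer $k>0$. See Section 4.

3. **Polynomials:** If $g$ is not a polynomial, then no space bound polynomial in $1/p$ and $1/\varepsilon$ is possible. See Section 5.

The main idea is to extract estimators from an unknown algorithm. If an item occurs $a$ times early in the stream and $b$ times late, the two parts interact through $g(a+b)-g(a)-g(b)$. We show that any small-space algorithm implies an estimator of this interaction from $\mathrm{Bin}(b,p)$, with small bias and small second moment. A dyadic decomposition then rebuilds $g$ from these interactions.

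### 1.3 Related Work

For unsampled streams, zero-one laws identify large classes of functions whose sums can be approximated in small space [3, 4], and universal sketches serve many functions at once [5]. Chen, Indyk and Woodruff [6] give optimal bounds for the frequency profile. For sampled streams, Cohen, Katzir and Yehezkel [9] combine distinct-element sketches with a Good–Turing correction. We know of no earlier characterization of space for $p<1$.

With unlimited memory, Murai et al. [21] found a threshold at $p=1/2$ for recovering size distributions. Polyanskiy and Wu [23] showed that the optimal error for $F_0/n$ is $n^{-1/(2\alpha)}$ up to logarithms. This exponent comes from lossy population recovery [11, 20, 22]. The complex analysis in Section 4, including the extremal function and the three-lines argument, is taken from that line of work. Those lower bounds concern the amount of data. Ours concern memory, and they hold however long the stream is.

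Sample–memory tradeoffs for moments of stochastic streams appear in [10, 17]. The result closest to Section 4 is that of Lyu and Huang [18], who determine the tradeoff for the entropy of a distribution from i.i.d. samples. At fixed accuracy, their bound already shows that memory must grow exponentially in the factor saved in samples, with the exponent determined up to a constant. We consider Bernoulli samples of a fixed stream, obtain the exact exponent, and treat all frequency statistics.

Each level of our sketch combines hashing with sample-and-hold [13, 14], much like Cohen's frequency-cap samples [7]. Lemma 1 is the standard sample-and-hold estimator [8]. Our contribution is the decoder and the proof that no other data structure does substantially better for any $g$. The lower bound uses the information argument for testing against independence [1, 15], and the duality between two-point tests and estimators [12, 23].

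## 2 Notation and Preliminaries

An $s$-bit algorithm, $s\ge1$, has at most $2^s$ states. Our lower bounds allow it a free random string. Our upper bounds count the maintained state, including hash seeds, but not the final decoding.

Let $j_i\sim\mathrm{Bin}(f_i,p)$ be the frequency of $i$ in $L$. For a function $u$, write $Bu(f)=\mathbb E\,u(\mathrm{Bin}(f,p))$. For a finitely supported signed measure $\beta$ on $\mathbb N$, write $\langle\beta,u\rangle=\sum_b\beta(b)u(b)$, and define $\beta B$ by $\langle\beta B,u\rangle=\langle\beta,Bu\rangle$. If $\beta$ has generating function $\hat\beta(z)=\sum_b\beta(b)z^b$, then $\beta B$ has generating function $\hat\beta(1-p+pz)$.

**Definition 1** A *weight* is a concave nondecreasing function $w$ on $[0,\infty)$ with $w(0)=0$ and $w(x)\ge x/n$, where $n\ge2$. The weight of a stream is $\sum_i w(f_i)$.

For $w(x)=x/n$, the streams of weight at most 1 are those of length at most $n$. Adding a multiple of $\min(x,1)$, or of $x^k$ with $0<k<1$, also constrains $F_0$ or $F_k$. Every weight is subadditive and satisfies $\min(1,f/W)\,w(W)\le w(f)$. Hence
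$$\min(1,f/W)\,\big(w(W)+w(f)\big)\le 2w(f).\tag{1}$$

**Definition 2** Let $\partial(a,b)=g(a+b)-g(a)-g(b)$. Let $\Lambda(s)$ be the least $\Lambda\ge0$ with the following property. For every integer $a\ge1$ with $w(a)\le1/s$, there is a function $u_a$ such that for all $b\in\mathbb N$ with $w(b)\le2$,
$$|Bu_a(b)-\partial(a,b)|\le\Lambda\,(w(a)+w(b)),\tag{2}$$
$$B(u_a^2)(b)\le\Lambda^2\,s\,w(a)\,(w(a)+w(b)).\tag{3}$$

After taking square roots in (3), this is a finite second-order cone program. Since $sw(a)\le1$ and $w(a)+w(b)\le3$, the two constraints imply
$$|\partial(a,b)|\le3\Lambda\sqrt{w(a)+w(b)}.\tag{4}$$

## 3 All Frequency Statistics

**Theorem 1** *There is an absolute constant $K$ such that the following holds for all $g,p,w,s$ and all $m\ge K/w(1)$.*

1. *If an $s$-bit algorithm estimates $G$ within $\Delta$ with probability at least $2/3$ on every stream of weight at most $K$, then $\Lambda(s)=O(\Delta)$.*
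2. *There is a sketch of $L$, independent of $g$ and using $O(s\log n\log(mn))$ bits, with the following property. Suppose that an estimator with unlimited memory, given $L$, estimates $G$ within $\Delta_0$ with probability at least $3/4$ on every stream of weight at most $K$. Then $G$ can be estimated from the sketch within*
$$O(\Delta_0+\Lambda(s)\log n)$$
*with probability at least $2/3$ on every stream of weight at most 1.*

*All implied constants are absolute.*

An $s$-bit algorithm is in particular an estimator with unlimited memory. So if it has error $\Delta$ with probability $3/4$, the two parts together give the sketch error $O(\Delta\log n)$. Up to the stated losses, the optimal error with $s$ bits is therefore the optimal offline error plus $\Lambda(s)$.

### 3.1 The Algorithm

Write $\Lambda=\Lambda(s)$, and assume that $P$ has weight at most 1. Let $V\ge1$ be the largest power of two with $w(V)\le1/s$. Then $V\le n$ and $w(V)>1/(2s)$.

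If no such $V$ exists, then $P$ has fewer than $s$ distinct items. If $V<1/p$, then the expected number of distinct items in $L$ is at most $\sum_i\min(1,f_i/V)\le2s$. In both cases we store the frequency vector of $L$, giving up beyond $200s$ items. Listed in sorted order, it is a Bernoulli sample of the sorted version of $P$, so the offline estimator applies. From now on assume $pV\ge1$.

---
**Algorithm 1:** The universal sketch

1. Count $|L|$.
2. For each level $W\in\{1,2,4,\dots,V\}$:
   - Let $\rho_W$ be the smallest number $2^{-i}$, $i\in\mathbb N$, that is at least $s\,w(W)$. Select items pairwise independently with probability $\rho_W$.
   - When a selected item without a counter arrives, open a counter of value 0 for it with probability $\min\{1,1/(pW)\}$.
   - When an item with a counter arrives, increment the counter.
---

Note that $\rho_V=1$. At level $W$, each occurrence in $P$ of a selected item opens a counter with probability at most $1/W$. The expected number of counters is thus at most $\rho_W\sum_i\min(1,f_i/W)\le2s$. We give up if the total exceeds $200s$ times the number of levels, which has probability at most $0.01$. This gives the space bound. The analysis below ignores the cap.

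To decode, we smooth $g$ at each scale. Let
$$g_W(f)=\frac1W\sum_{\xi=0}^{W-1}\big(g(f+\xi)-g(\xi)\big),\qquad G_W=\sum_i g_W(f_i).$$
Then $g_1=g$, and
$$g_{2W}(f)-g_W(f)=\frac1{2W}\sum_{\xi=0}^{W-1}\big(\partial(W,f+\xi)-\partial(W,\xi)\big).\tag{5}$$

**Lemma 1** *Suppose that each of $f$ occurrences in turn opens a counter with probability $1/W$, until one does. Let $r$ be the number of later occurrences, with $r=0$ if no counter opens. If $h(0)=0$, then*
$$\mathbb E\big[\mathbf 1_{\rm open}\cdot\big(h(r)+W(h(r+1)-h(r))\big)\big]=h(f).$$

*Proof* With $q=1-1/W$, the expectation is $\sum_{r<f}\big(q^{f-1-r}h(r+1)-q^{f-r}h(r)\big)$, which telescopes. □

**Lemma 2** *For $W<V$, level $W$ gives an estimate of $G_{2W}-G_W$ with expected absolute error $O(\Lambda)$.*

**Lemma 3** *Level $V$ and the count $|L|$ give an estimate of $G_V$ within $O(\Delta_0+\Lambda)$ with probability at least $0.72$.*

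Since $G=G_V-\sum_{W<V}(G_{2W}-G_W)$, these two lemmas and Markov's inequality prove part 2 of Theorem 1.

### 3.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2* Let $u=u_W$. Draw $\xi$ uniformly from $\{0,\dots,W-1\}$ and $\zeta\sim\mathrm{Bin}(\xi,p)$. Define
$$v(j)=\mathbb E[u(j+\zeta)-u(\zeta)],\qquad \tilde v(j)=\mathbb E\,u(j+\mathrm{Bin}(W,p))-u(j),$$
and let $h=Bv$. Then $h(f)=\mathbb E[Bu(f+\xi)-Bu(\xi)]$ and $v(0)=h(0)=0$. Also $B\tilde v(r)=W(h(r+1)-h(r))$. By (3) and Jensen's inequality, whenever $w(r)\le1$,
$$B(v^2)(r)+B(\tilde v^2)(r)=O\big(\Lambda^2\rho_W(w(W)+w(r))\big).\tag{6}$$

Consider a selected item of frequency $f\ge1$, and let $J$ be its final counter value. We define a variable $X$, equal to 0 if there is no counter, such that
$$\mathbb EX=h(f),\qquad \mathbb EX^2=O(\Lambda^2\rho_W\,w(f)).\tag{7}$$

*Case I: $pW>1$.* Let $X=v(J)+\tilde v(J)$. Each occurrence in $P$ opens the counter with probability $1/W$, until one does. Given the opening position, $J\sim\mathrm{Bin}(r,p)$. Lemma 1 gives the mean. The counter opens with probability at most $\min(1,f/W)$, so (6) and (1) give the second moment.

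*Case II: $pW\le1$.* The first sampled occurrence opens the counter. Let $X=v(J+1)$. Then $X$ is distributed as $v(\mathrm{Bin}(f,p))$, which gives the mean. For $f\ge W$, (6) gives the second moment. For $f<W$ and $1\le j\le f$,
$$\frac{\Pr[\mathrm{Bin}(f,p)=j]}{\Pr[\mathrm{Bin}(W,p)=j]}\le\frac fW(1-p)^{-(1/p-1)}\le\frac{ef}W.$$
Since $v(0)=0$, we get $\mathbb EX^2\le(ef/W)B(v^2)(W)$. Now apply (6) and (1).

The estimate is $\frac1{2\rho_W}\sum_iX_i$, summed over the selected items. By pairwise independence and (7), its variance is $O(\Lambda^2)$.

For the bias, put $\delta=Bu-\partial(W,\cdot)$. By (5),
$$h(f)-2\big(g_{2W}(f)-g_W(f)\big)=\frac1W\Big(\sum_{b=f}^{f+W-1}\delta(b)-\sum_{b=0}^{W-1}\delta(b)\Big).$$
At most $2\min(f,W)$ terms survive cancellation. By (2), each has size at most $\Lambda(2w(W)+w(f))$. By (1), the expression is $O(\Lambda w(f))$, so the total bias is $O(\Lambda)$. □

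At the top level we must estimate a linear term of slope $\gamma=g(V)/V$. The next lemma shows that the offline estimator already pays for the sampling error in this term. Put $N=V/w(V)$. We will use the identities
$$g_V(f)=\gamma f+\frac1V\sum_{b<f}\partial(V,b)=g(f)+\frac1V\sum_{0<a<V}\partial(a,f).\tag{8}$$

**Lemma 4** *If $N(1-p)\ge0.01$, then $|\gamma|\sqrt{N(1-p)/p}=O(\Delta_0+\Lambda)$.*

*Proof* Let $\delta(f)=g(f)-\gamma f$. By (8) and (4), $|\delta(f)|=O(\Lambda\sqrt{w(V)})$ for $f\le V$.

Take $\ell=\lceil A/w(V)\rceil$ items, for a large absolute constant $A$, with independent frequencies $f_i$ uniform on $\{0,\dots,V\}$. This stream has weight at most $A+1\le K$. Obtain frequencies $f_i'$ by deleting each occurrence independently with probability
$$\tau=\frac1{10}\sqrt{\frac{1-p}{p\ell V}}\le\frac1{10\sqrt\ell}.$$

Given $f$, the two sampled streams are samples of one stream at rates $p$ and $p(1-\tau)$. Their relative entropy is at most $\ell Vp\tau^2/(1-p)=0.01$, so their total variation distance is below $0.1$. Run on the sample of $f'$, the offline estimator is therefore within $\Delta_0$ of $G(f)$ with probability at least $0.65$. It is within $\Delta_0$ of $G(f')$ with probability at least $0.75$. Thus $|G(f)-G(f')|\le2\Delta_0$ with probability at least $0.4$.

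Write $G(f)-G(f')=\gamma R+S$, where $R=\sum_i(f_i-f_i')$ and $S=\sum_i(\delta(f_i)-\delta(f_i'))$. We have
$$\mathbb ER\ge\tfrac1{20}\sqrt{AN(1-p)/p}\ge\sqrt A/200,\qquad \mathrm{Var}\,R\le\mathbb ER+4(\mathbb ER)^2/\ell.$$
So for large $A$, $R\ge\mathbb ER/2$ with probability at least $0.9$.

Next,
$$\Pr[f_i'=j]\le\frac1{V+1}\sum_{f\ge j}\binom fj(1-\tau)^j\tau^{f-j}=\frac1{(V+1)(1-\tau)}.$$
Hence the laws of $f_i$ and $f_i'$ are within total variation $\tau$, and $|\mathbb ES|=O(\ell\tau\Lambda\sqrt{w(V)})=O(\Lambda)$. Also $\mathrm{Var}\,S=O(\Lambda^2)$. So $|S|=O(\Lambda)$ with probability at least $0.9$. The three events intersect, which gives $|\gamma|\,\mathbb ER=O(\Delta_0+\Lambda)$. □

*Proof of Lemma 3* At level $V$ every item is selected. Define $r_i$ as in Lemma 1, and let $D=\sum_i(f_i-r_i)$. Let $P'$ be the sorted stream with frequencies $r_i$.

Put $h(f)=g_V(f)-\gamma f$ and $Y_i=\mathbf 1_{\rm open}\cdot(h(r_i)+\partial(V,r_i))$. By (8) and Lemma 1, $\mathbb EY_i=h(f_i)$. Using (8) again,
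$$G_V=G(P')+\gamma D+\sum_{i\ \rm open}\eta(r_i)-\sum_i(Y_i-\mathbb EY_i),\tag{9}$$
where $\eta(r)=\partial(V,r)+\frac1V\sum_{0<a<V}\partial(a,r)$. We treat the four terms in turn.

*First term.* Given the opening positions, the counters $J_i\sim\mathrm{Bin}(r_i,p)$ are independent. So they describe a Bernoulli sample of $P'$, whose weight is at most 1. The offline estimator returns $G(P')\pm\Delta_0$ with probability at least $3/4$.

*Second term.* We have $\mathbb ED\le\sum_i\min(f_i,V)\le N$. Of the $D$ uncounted occurrences, exactly $\hat D=|L|-\sum_iJ_i$ were sampled. Whether an occurrence is uncounted depends only on earlier coins. Therefore
$$\mathbb E(D-\hat D)=(1-p)\,\mathbb ED,\qquad \mathbb E(\hat D-pD)^2=p(1-p)\,\mathbb ED.$$
If $N(1-p)<0.01$, then $\gamma\hat D$ is exact with probability at least $0.99$. Otherwise, by Lemma 4, $\gamma\hat D/p$ has error $O(\Delta_0+\Lambda)$ with probability at least $0.99$.

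*Third term.* Estimate $\eta(r_i)$ by $u_V(J_i)+\frac1V\sum_{0<a<V}u_a(J_i)$. Let $Z=\sum_{i\ \rm open}(w(V)+w(f_i))$, so that $\mathbb EZ\le2$ by (1). Given the opening positions, (2) and (3) bound the total bias by $2\Lambda Z$ and the variance by $4\Lambda^2Z$. The expected absolute error is $O(\Lambda)$.

*Fourth term.* We estimate it by zero. We have
$$Y_i-\mathbb EY_i=\mathbf 1_{\rm open}\,\partial(V,r_i)-\frac1V\sum_{r_i\le b<f_i}\partial(V,b).$$
The variable $f_i-r_i$ is at most $f_i$ and is dominated by a geometric variable of mean $V$. So (4) and (1) give
$$\mathrm{Var}\,Y_i=O\big(\Lambda^2\min(1,f_i/V)(w(V)+w(f_i))\big)=O(\Lambda^2w(f_i)).$$
The $Y_i$ are independent, so this term has variance $O(\Lambda^2)$.

The last two terms together have error $O(\Lambda)$ with probability at least $0.99$. A union bound completes the proof. □

### 3.3 The Lower Bound

Fix integers $a,\ell\ge1$, a finitely supported distribution $\pi$ on $\mathbb N$, and a signed measure $\beta$ with
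$$\sum_b\beta(b)=0,\qquad|\beta|\le\pi/100.\tag{10}$$
For $\theta\in\{0,1\}$, define a distribution $\mathcal D_\theta$ on streams. Draw independent pairs $(x_i,b_i)\in\{\pm1\}\times\mathbb N$, for $i\le\ell$, with law $\frac12(\pi(b)+\theta x\beta(b))$. The first part of the stream has $a$ copies of each $i$ with $x_i=1$. The second part has $b_i$ copies of each $i$. Each part is sorted. Put
$$\chi=\sum_j\frac{(\beta B)(j)^2}{(\pi B)(j)}.$$

**Lemma 5** *Suppose that an $s$-bit algorithm estimates $G$ within $\Delta$ with probability at least $0.65$ under both $\mathcal D_0$ and $\mathcal D_1$. If $\chi\le1/(100s)$, then*
$$\ell\,|\langle\beta,\partial(a,\cdot)\rangle|\le200\Delta+100\sqrt{\ell\,\langle\pi,\partial(a,\cdot)^2\rangle}.$$

The difficulty is that $\sum_ig(b_i)$ may fluctuate by much more than $\Delta$, and sampling hides it. We reveal it modulo a suitable number and show that this leaks little.

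*Proof* Write $G=G_1+G_2+S$, where
$$G_1=g(a)\sum_i\frac{1+x_i}2,\quad G_2=\sum_i\Big(g(b_i)+\frac{\partial(a,b_i)}2\Big),\quad S=\frac12\sum_ix_i\partial(a,b_i).$$
Under $\mathcal D_\theta$, $S$ has mean $\theta\mu$, where $\mu=\frac\ell2\langle\beta,\partial(a,\cdot)\rangle$. Its variance is at most $v^2=\frac\ell4\langle\pi,\partial(a,\cdot)^2\rangle$. Suppose for a contradiction that $|\mu|>100(\Delta+v)$.

Round $G_1$ and $G_2$ to the nearest multiples of $|\mu|/10$ and reduce them modulo $2|\mu|$. Call the results $Z_1$ and $Z_2$; each takes at most 20 values. Let $T$ be the algorithm's output. With probability at least $0.64$, the number $T-Z_1-Z_2$ is within $\Delta+10v+|\mu|/10<|\mu|/2$ of $\theta\mu$, modulo $2|\mu|$. This gives a test whose acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at least $0.28$. Fix the algorithm's random string so that this remains true.

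Let $M$ consist of $Z_1$ and the state after the first part. Let $Y_i\sim\mathrm{Bin}(b_i,p)$ be the sampled counts in the second part. The test is a function of $M$ and $(Y,Z_2)$. Under $\mathcal D_0$ these two are independent, with the same marginals as under $\mathcal D_1$. Pinsker's inequality therefore gives, under $\mathcal D_1$ and in nats,
$$I(M;Y)+I(M;Z_2\mid Y)\ge2(0.28)^2>0.15.\tag{11}$$

We bound both terms. Given $(M,x_{<i})$, the law of $Y_i$ is $\pi B+\bar x_i\,\beta B$, where $\bar x_i=\mathbb E[x_i\mid M,x_{<i}]$. Also, $Y_{<i}$ is generated from $x_{<i}$ with fresh randomness. Bounding relative entropy by $\chi^2$-divergence and then using Pinsker's inequality,
$$I(M;Y)\le\sum_iI(Y_i;M,x_{<i})\le\chi\sum_i\mathbb E\bar x_i^2\le2\chi\sum_iI(x_i;M,x_{<i})=2\chi I(x;M).$$
This is at most $2\chi(s\ln2+\ln20)<0.08$.

For the second term, generate $x$ from $b$ as follows. Put each $i$ in a set $\mathcal J$ independently with probability $1/100$. For $i\in\mathcal J$, draw $x_i$ with mean $100\beta(b_i)/\pi(b_i)$. Otherwise draw it uniformly. Given $Y$, the $b_i$ are independent, so
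$$I(M;Z_2\mid Y)\le I(b_{\mathcal J};Z_2\mid Y,\mathcal J)\le\frac1{100}\sum_iI(b_i;Z_2\mid Y,b_{<i})\le\frac{\ln20}{100}<0.03.$$
These two bounds contradict (11). □

The next lemma controls the last term in Lemma 5.

**Lemma 6** *Under the hypothesis of part 1 of Theorem 1, if $w(a)\le1/s$ and $w(b)\le2$, then $|\partial(a,b)|=O(\Delta\sqrt{w(a)+w(b)})$.*

*Proof* We may assume $\Delta>0$. Write $\partial=\partial(a,b)$, and let
$$\ell=\lceil400/w(a)\rceil\ge400s,\qquad\kappa=\frac{w(a)}{2(w(a)+w(b))}.$$
Draw $x\in\{0,1\}^\ell$ uniformly, and independently draw $y$ with i.i.d. Bernoulli$(\kappa)$ entries. Item $i$ occurs $ax_i$ times in the first part of the stream and $by_i$ times in the second. Then
$$G=g(a)|x|+g(b)|y|+\partial\,\langle x,y\rangle.$$

The expected weight is $O(1)$. So for large $K$, the output $T$ is within $\Delta$ of $G$ with probability at least $0.66$. For any fixed $|\lambda|\le1/(10\Delta)$, this gives $\mathrm{Re}\,\mathbb Ee^{\mathrm i\lambda(G-T)}\ge0.3$. Fix the random string so that this remains true.

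Let $M$ be the state after the first part. Given $(M,y)$, the output is independent of $x$. Let $x'$ be an independent copy of $x$ given $M$, and let $d$ be the Hamming distance between them. Cauchy–Schwarz, followed by averaging over $y$, gives
$$0.09\le\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\lambda(g(a)|x|+\partial\langle x,y\rangle)}\mid M,y\big]\Big|^2\le\mathbb E\,\big|1-\kappa+\kappa e^{\mathrm i\lambda\partial}\big|^{d}.$$

A Hamming ball of radius $\ell/4$ has probability at most $e^{-\ell/8}$, and hence at most $e^{-\ell/8}/\Pr[M=z]$ given $M=z$. Thus $\Pr[d<\ell/4]\le2^se^{-\ell/8}\le0.01$. Since $|1-\kappa+\kappa e^{\mathrm it}|^2\le e^{-\kappa(1-\cos t)}$, we conclude that
$$\ell\kappa\,(1-\cos\lambda\partial)\le21\qquad\text{for all }|\lambda|\le1/(10\Delta).$$

Now $\ell\kappa\ge200/(w(a)+w(b))>66$, so $\lambda\partial=1$ is impossible. Hence $|\partial|<10\Delta$. Taking $\lambda=1/(10\Delta)$ and using $1-\cos t\ge t^2/3$ on $[-1,1]$ proves the lemma. □

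*Proof of part 1 of Theorem 1* Fix $a$ with $w(a)\le1/s$, and write $\partial=\partial(a,\cdot)$. On the finite set $\{b:w(b)\le2\}$, let $\omega(b)=1+w(b)/w(a)$. By Definition 2, it suffices to show that
$$\inf_u\Big(\max_b\frac{|Bu(b)-\partial(b)|}{\omega(b)}+\max_b\sqrt{\frac{B(u^2)(b)}{s\,\omega(b)}}\Big)=O(\Delta\,w(a)).\tag{12}$$

The expression in parentheses is the maximum of
$$\langle\beta,\partial-Bu\rangle+\sqrt{\langle\nu B,u^2\rangle/s}$$
over signed $\beta$ and nonnegative $\nu$ with $\langle|\beta|,\omega\rangle\le1$ and $\langle\nu,\omega\rangle\le1$. This function is convex in $u$ and concave in $(\beta,\nu)$, which ranges over a compact convex set. By the minimax theorem we may take the infimum over $u$ first. That infimum is $-\infty$ unless
$$\langle\beta B,u\rangle^2\le\langle\nu B,u^2\rangle/s\quad\text{for all }u,\tag{13}$$
in which case it is $\langle\beta,\partial\rangle$.

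So fix $(\beta,\nu)$ satisfying (13). Then $\sum_j(\beta B)(j)^2/(\nu B)(j)\le1/s$. Taking $u=1$ shows that $\bar\beta=\sum_b\beta(b)$ satisfies $\bar\beta^2\le1/s$. Let $\pi$ be $(|\beta|+\nu)/3$ with the remaining mass, which is at least $1/3$, added at 0. Let
$$\beta^*=(\beta-\bar\beta\,\mathbf 1_{\{0\}})/300.$$
Then $(\pi,\beta^*)$ satisfies (10), and its value of $\chi$ is at most $2(3/s+3/s)/300^2\le1/(100s)$.

Take $\ell=\lceil1/w(a)\rceil$. Since $\langle\pi,\omega\rangle\le2$, the expected weight under each $\mathcal D_\theta$ is at most 4. So for large $K$ the algorithm succeeds with probability at least $0.65$ under each. Lemma 6 gives $\ell\langle\pi,\partial^2\rangle=O(\Delta^2)$, and Lemma 5 then gives $\ell|\langle\beta^*,\partial\rangle|=O(\Delta)$. Since $\partial(a,0)=0$, we have $\langle\beta,\partial\rangle=300\langle\beta^*,\partial\rangle$. This proves (12). □

## 4 Distinct Elements, Entropy and Fractional Moments

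In this section $F$ is $F_0$, or $F_k$ for a non-integer $k>0$, or the entropy $H=\sum_i\frac{f_i}{|P|}\ln\frac{|P|}{f_i}$. An *$\varepsilon$-approximation* has relative error $\varepsilon$ for moments and additive error $\varepsilon$ for entropy, with probability at least $2/3$.

For entropy we set $k=1$ and $g(f)=f\ln f$, so that $G=|P|(\ln|P|-H)$. Otherwise $G=F_k$. Constants depend only on $k$. Recall that $\alpha=\max\{1,(1-p)/p\}$, and note that $1/p\le2^\alpha$.

**Theorem 2** *There is a constant $C$ such that the following holds for all $p\in(0,1]$ and $\varepsilon<1/C$.*

1. *Let $\ell\ge(p\varepsilon)^{-C}$. An algorithm that $\varepsilon$-approximates $F$ on all streams over $[\ell]$ with at least $\ell/3$ distinct items and length at most $C\ell$ uses at least*
$$\big(\varepsilon\ln^C(1/\varepsilon)\big)^{-2\alpha}\ \text{ bits.}$$
2. *If $k<2$, then $(C/\varepsilon)^{2\alpha}\,\mathrm{polylog}(mn)$ bits suffice to $\varepsilon$-approximate $F$ on all streams of length at most $n$ with at least $(C/\varepsilon)^{C\alpha}$ distinct items.*

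Since $\ell$ can be arbitrarily large, the lower bound applies to streams on which the algorithm of part 2 succeeds.

Both parts use integral representations. For non-integer $k>0$, with $c_k=1/\Gamma(-k)$,
$$f^k=c_k\int_0^\infty\Big(e^{-fx}-\sum_{0\le l<k}\frac{(-fx)^l}{l!}\Big)\frac{dx}{x^{k+1}}.\tag{14}$$
For entropy, with $c_1=1$,
$$f\ln f=\int_0^\infty\big(e^{-fx}-1+f(1-e^{-x})\big)\frac{dx}{x^2}.\tag{15}$$
We also use the map $\lambda(z)=(1+z)/(1-z)$. It sends the unit disk to the half-plane $\mathrm{Re}\,\lambda\ge0$, and the disk $D_p=\{1-p+pz:|z|\le1\}$ to the half-plane $\mathrm{Re}\,\lambda\ge(1-p)/p$.

### 4.1 The Lower Bound

**Lemma 7** *Let $r=\lfloor k\rfloor+2$ and $p\le1/2$, and let $t$ exceed a sufficiently large constant. There are $\pi,\beta$ satisfying (10), supported on $[0,(t/p)^{O(1)}]$, such that*
$$\sum_b\pi(b)(1+b)^r\le2,\qquad|\langle\beta,\partial(1,\cdot)\rangle|\ge e^{-t}t^{-O(1)},\qquad\chi\le e^{-2\alpha t}(t/p)^{O(1)}.$$

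*Proof* Let $\rho=1-p^2/t$ and $E(z)=\exp(-t\lambda(\rho z))$. Since $|E|\le1$ for $|z|<1/\rho$, its $b$th Taylor coefficient is at most $\rho^b$ in absolute value. Let $Q$ be its Taylor polynomial of degree $N=\lceil C't^2/p^3\rceil$. For a large constant $C'$, the function $E-Q$ and its first $r+1$ derivatives are at most $e^{-2t/p}$ on the closed unit disk. Put $d=2r+2$, and define $\beta_0$ by
$$\hat\beta_0(z)=(1-z)^dQ(z).$$
It has total mass zero. We establish three properties.

*Size.* On the unit disk, $|E^{(i)}(z)|=O(t^i|1-\rho z|^{-2i})$ and $|1-z|\le2|1-\rho z|$. So $\hat\beta_0$ and its first $r+1$ derivatives are $O(t^{r+1})$ there. By Parseval and Cauchy–Schwarz,
$$M:=\sum_b|\beta_0(b)|(1+b)^r=O(t^{r+1}).$$

*Effect on the sample.* We have $\rho D_p\subseteq D_{p'}$ for $p'=p+p^2/t$, and $t(1-p')/p'\ge\alpha t-1$. Hence $|\hat\beta_0|=O(e^{-\alpha t})$ on $D_p$. By Cauchy's estimate, $|(\beta_0B)(j)|=O(e^{-\alpha t})$ for all $j$.

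*Effect on the statistic.* For $F_0$, we have $\langle\beta_0,\partial(1,\cdot)\rangle=\beta_0(0)=e^{-t}$. Otherwise $\langle\beta_0,\partial(1,\cdot)\rangle=\langle\sigma,g\rangle$, where $\hat\sigma=(z-1)\hat\beta_0$. The measure $\sigma$ annihilates polynomials of degree at most $d$. So (14) or (15) gives
$$\langle\sigma,g\rangle=-c_k\int_0^\infty(1-e^{-x})^{d+1}Q(e^{-x})\frac{dx}{x^{k+1}}.$$
Replacing $Q$ by $E$ changes this by $O(e^{-2t})$. The function $E$ is positive on $[0,1]$ and at least $e^{-t-4}$ on $[0,1/t]$. The range $x\ge\ln t$ therefore shows that $|\langle\sigma,g\rangle|\ge e^{-t}t^{-O(1)}$.

Now let $\beta=\beta_0/(300M)$ and $N'=\lceil(N+d)/p\rceil$. To form $\pi$, start with $|\beta_0|/(3M)$, add mass $\frac13(1+N')^{-r-1}$ at each of $0,\dots,N'$, and put the remaining mass at 0. Then (10) and the first two claims hold.

Every $j\le N+d$ is a mode of $\mathrm{Bin}(b,p)$ for some $b\le N'$, and a mode has probability at least $1/(b+1)$. So $(\pi B)(j)\ge(p/t)^{O(1)}$ on the support of $\beta B$. This gives the bound on $\chi$. □

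*Proof of part 1 of Theorem 2* We apply Lemma 5 with $a=1$, choosing $\pi$ and $\beta$ so that
$$|\langle\beta,\partial(1,\cdot)\rangle|\ge\varepsilon\ln(1/\varepsilon).\tag{16}$$
For $p\le1/2$, use Lemma 7 with $t=\ln(1/\varepsilon)-C''\ln\ln(1/\varepsilon)$ and a large constant $C''$. For $p>1/2$, let $\pi$ be uniform on $\{0,1\}$, and let $\beta(1)=-\beta(0)=\varepsilon\ln(1/\varepsilon)/|\partial(1,1)|$. Here $\partial(1,1)\ne0$ and $\chi=O(\varepsilon^2\ln^2(1/\varepsilon))$. Using $1/p\le2^\alpha$, in both cases
$$100\chi\le\big(\varepsilon\ln^{O(1)}(1/\varepsilon)\big)^{2\alpha}.$$

Under each $\mathcal D_\theta$, with probability at least $0.99$, the stream has at least $\ell/3$ distinct items, $F_k=O(\ell)$, and $|P|=\bar n\pm O(\sqrt\ell)$. The mean length $\bar n=\Theta(\ell)$ does not depend on $\theta$. An $\varepsilon$-approximation of $F$ then gives $G$ within $O(\varepsilon\ell)$. For entropy, output $\bar n(\ln\bar n-\hat H)$; the additional error is $O(\sqrt\ell\ln\ell)=O(\varepsilon\ell)$.

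Since $\ell\ge(p\varepsilon)^{-C}$, the bound on the support gives $\sqrt{\ell\langle\pi,\partial(1,\cdot)^2\rangle}\le\varepsilon\ell$. For small $\varepsilon$, (16) thus contradicts the conclusion of Lemma 5. Hence $s>1/(100\chi)$. □

### 4.2 The Upper Bound

**Lemma 8** *Let $k<2$ and $A=p^{-k}\varepsilon^{1-\alpha}$. There is a function $U=p^{-k}g+U_1+U_2$, with $U_1(0)=U_2(0)=0$, such that $|BU(f)-g(f)|=O(\varepsilon)$ for all $f\le n$. Here $|U_1|=O(A)$. The function $U_2$ is zero if $k<1$, and otherwise has increments $O(p^{-3})$.*

*Proof* First let $k>0$. Put $\varphi_x(f)=e^{-fx}-1$ if $k<1$, and $\varphi_x(f)=e^{-fx}-1+f(1-e^{-x})$ if $k\ge1$. By (14) and (15), the function
$$g^\circ=c_k\int_0^\infty\varphi_x\,x^{-k-1}dx$$
equals $g$ for $k\le1$, and equals $g(f)-f$ for $k>1$.

Let $\psi(y)=-\ln(1-p+pe^{-y})$, so that $B\varphi_y=\varphi_{\psi(y)}$. Split the integral at $x_0=\psi(1)\ge p/2$.

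The part below $x_0$ has the unbiased estimator
$$v=c_k\int_0^1\varphi_y\,\psi(y)^{-k-1}\psi'(y)\,dy.$$
Uniformly in $p$, we have $\psi(y)^{-k-1}\psi'(y)=p^{-k}y^{-k-1}(1+O(y))$ on $(0,1]$. So $v-p^{-k}g^\circ$ is an integral of $\varphi_y$ against a density of size $O(p^{-k}\min(y^{-k},y^{-k-1}))$. For $k<1$, it is bounded by $O(p^{-k})$. For $k\ge1$, its increments are $O(p^{-k})$, because those of $\varphi_y$ lie in $[0,\min(1,y)]$.

The part above $x_0$ is $h(f)-h(0)$, where
$$h(f)=c_k\int_{x_0}^\infty e^{-fx}x^{-k-1}dx,$$
plus a linear term of slope $O(p^{-k})$ if $k\ge1$. Linear terms are estimated without bias using $j/p$, and go into $U_2$. It remains to find $u$ with $|u|=O(A)$ and $|Bu-h|=O(\varepsilon)$ on $\{0,\dots,n\}$; we then put $u-u(0)$ into $U_1$. By linear programming duality, it suffices to prove that every $\sigma$ satisfies
$$|\langle\sigma,h\rangle|\le O(\varepsilon)\|\sigma\|_1+O(A)\|\sigma B\|_1.\tag{17}$$

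We have $|\hat\sigma|\le\|\sigma\|_1$ where $\mathrm{Re}\,\lambda\ge0$, and $|\hat\sigma|\le\|\sigma B\|_1$ where $\mathrm{Re}\,\lambda\ge\alpha$. For $z\in[0,1)$ with $\lambda=\lambda(z)<\alpha$, the three-lines theorem gives
$$|\hat\sigma(z)|\le\|\sigma\|_1^{1-\lambda/\alpha}\|\sigma B\|_1^{\lambda/\alpha}\le\varepsilon^\lambda\|\sigma\|_1+\varepsilon^{\lambda-\alpha}\|\sigma B\|_1.$$
Thus for every $z\in[0,1)$,
$$|\hat\sigma(z)|\le\varepsilon^{\lambda}\|\sigma\|_1+(1+\varepsilon^{\lambda-\alpha})\|\sigma B\|_1.\tag{18}$$
Since $\lambda(e^{-x})\ge\max(1,2/x)$, we have $\int_0^\infty\varepsilon^{\lambda(e^{-x})}x^{-k-1}dx=O(\varepsilon)$. Integrating (18) at $z=e^{-x}$ against $x^{-k-1}$ over $x\ge x_0$ proves (17).

For $k=0$, we have $g=h-h(0)$ with $h=-\mathbf 1_{\{0\}}$. Then (17) is (18) at $z=0$, and we take $U_1=u-u(0)-g$. □

*Proof of part 2 of Theorem 2* Let $Z=F_k(P)\ge F_0(P)$. The statistic $\sum_iU(j_i)$ estimates $G$ with bias $O(\varepsilon Z)$. We bound its variance term by term.

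The term $U_1$ contributes $O(A^2Z)$. By the Efron–Stein inequality, $U_2$ contributes $O(p^{-6}Z)$. The same inequality bounds the variance of $\sum_ig(j_i)$ by $O(Z\ln^2Z)$ if $k=1$, and by $O(F_{2k-1})=O(Z^{2-1/k})$ if $k>1$. If $0<k<1$, this variance is at most $Z/p$, since $|j^k-(pf)^k|\le(pf)^{k-1}|j-pf|$. If $k=0$, it is at most $Z$. The total variance is therefore $O(A^2p^{-6}Z^{3/2})$. Under the assumption on the number of distinct items, this is below $\varepsilon^2Z^2/100$.

It remains to estimate $\sum_iU(j_i)$ within $O(\varepsilon Z)$ in one pass over $L$.

- For $U_1$, select items by pairwise independent hashing and count them exactly. A rate that selects $\Theta(A^2/\varepsilon^2)$ distinct items, or rate 1 if there are fewer, gives error $O(\varepsilon F_0(L))$. Run all rates $2^{-i}$ with a cap on the number of counters, and choose one using an independent constant-factor estimate of $F_0(L)$ [2].
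- For a function that vanishes at 0 and has increments at most $R$ in absolute value, the sampling estimator of [2] has error $\varepsilon|L|$ with $O(R^2/\varepsilon^2)$ counters. This handles $U_2$, and also $p^{-1}g$ when $k=1$.
- For $0<k<2$, the moment $F_k(L)$ can be estimated with relative error $\varepsilon'$ in $O(\varepsilon'^{-2}\log(mn))$ bits [16]. Take $\varepsilon'=\varepsilon p^k$. For $k=0$, treat $g$ together with $U_1$.

Each step can be made to fail with probability at most $0.01$. The total space is $\varepsilon^{-2\alpha}p^{-O(1)}\mathrm{polylog}(mn)$, which has the stated form because $1/p\le2^\alpha$.

For entropy, $|L|/p$ estimates $|P|=Z$ with relative error $O(1/\sqrt{pZ})$. Substituting into $H=\ln|P|-G/|P|$ adds error $O(\ln Z/\sqrt{pZ})=O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

## 5 Polynomials

The collision counts of [19] give unbiased estimators for every polynomial $g$, at a cost polynomial in $1/p$. No other function admits such a cost.

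**Theorem 3** *Let $d\ge1$, and suppose that $g$ is not a polynomial of degree at most $d$. There is an $\varepsilon>0$ such that, for every $p$, estimating $G$ within $\varepsilon|P|$ or with relative error $\varepsilon$ requires $\Omega(p^{-d})$ bits. This holds on arbitrarily long streams with bounded frequencies. All constants depend only on $g$ and $d$.*

*Proof* The $(d+1)$st forward difference of $g$ is nonzero at some $b_0$. Let $\pi$ be uniform on $\{0,\dots,b_0+d\}$. Let $\hat\beta(z)=c\,z^{b_0}(z-1)^d$, with $c>0$ small enough for (10). Then $\langle\beta,\partial(1,\cdot)\rangle$ is $c$ times that difference, a nonzero constant.

The generating function of $\beta B$ is $c\,p^d(z-1)^d(1-p+pz)^{b_0}$. Hence $|(\beta B)(j)|=O(p^{\max(d,j)})$. Also $(\pi B)(j)=\Omega(p^j)$ for $j\le b_0+d$. So $\chi=O(p^d)$.

Under each $\mathcal D_\theta$ with $a=1$, both $|P|$ and $|G|$ are $O(\ell)$, so the allowed error is $O(\varepsilon\ell)$. For small $\varepsilon$ and all large $\ell$, the conclusion of Lemma 5 fails. Therefore $s>1/(100\chi)$. □

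## 6 Conclusion

One sketch is near-optimal for additive estimation of every frequency statistic at every sampling rate. The error due to limited memory is governed by how well $g(a+b)-g(a)-g(b)$ can be estimated from a binomial sample of $b$. Several questions remain.

- Theorem 1 requires a concave weight. Is there an analogue for superlinear weights, which would cover relative error for rapidly growing $g$?
- Can the factor $\log n$ in the error be removed at a polylogarithmic cost in space?
- Does the exponent $2\alpha$ persist if the monitor may choose adaptively which fraction $p$ of the stream to read?

## References

1. Ahlswede, R., Csiszár, I.: Hypothesis testing with communication constraints. IEEE Transactions on Information Theory **32**(4) (1986)
2. Alon, N., Matias, Y., Szegedy, M.: The space complexity of approximating the frequency moments. Journal of Computer and System Sciences **58**(1), 137–147 (1999)
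3. Braverman, V., Chestnut, S.R., Woodruff, D.P., Yang, L.F.: Streaming space complexity of nearly all functions of one variable on frequency vectors. In: Proc. PODS (2016)
4. Braverman, V., Ostrovsky, R.: Zero-one frequency laws. In: Proc. STOC (2010)
5. Braverman, V., Ostrovsky, R., Roytman, A.: Universal streaming. arXiv:1408.2604 (2014)
6. Chen, J.Y., Indyk, P., Woodruff, D.P.: Space-optimal profile estimation in data streams with applications to symmetric functions. arXiv:2311.17868 (2023)
7. Cohen, E.: Stream sampling for frequency cap statistics. arXiv:1502.05955 (2015)
8. Cohen, E., Duffield, N.G., Kaplan, H., Lund, C., Thorup, M.: Algorithms and estimators for summarization of unaggregated data streams. Journal of Computer and System Sciences **80**(7), 1214–1244 (2014)
9. Cohen, R., Katzir, L., Yehezkel, A.: Cardinality estimation meets Good–Turing. arXiv:1508.06216 (2015)
10. Crouch, M., McGregor, A., Valiant, G., Woodruff, D.P.: Stochastic streams: Sample complexity vs. space complexity. In: Proc. ESA (2016)
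11. De, A., O'Donnell, R., Servedio, R.A.: Sharp bounds for population recovery. Theory of Computing **16** (2020)
12. Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, II. Annals of Statistics **19**(2) (1991)
13. Estan, C., Varghese, G.: New directions in traffic measurement and accounting. In: Proc. SIGCOMM, pp. 323–336 (2002)
14. Gibbons, P.B., Matias, Y.: New sampling-based summary statistics for improving approximate query answers. In: Proc. SIGMOD, pp. 331–342 (1998)
15. Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication complexity of estimating correlations. In: Proc. STOC (2019)
16. Kane, D.M., Nelson, J., Woodruff, D.P.: On the exact space complexity of sketching and streaming small norms. In: Proc. SODA, pp. 1161–1178 (2010)
17. Lovett, S., Zhang, J.: Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658 (2023)
18. Lyu, Z., Huang, Z.: Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352 (2026)
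19. McGregor, A., Pavan, A., Tirthapura, S., Woodruff, D.P.: Space-efficient estimation of statistics over sub-sampled streams. Algorithmica **74**(2) (2016)
20. Moitra, A., Saks, M.: A polynomial time algorithm for lossy population recovery. In: Proc. FOCS (2013)
21. Murai, F., Ribeiro, B., Towsley, D., Wang, P.: On set size distribution estimation and the characterization of large networks via sampling. arXiv:1209.0736 (2012)
22. Polyanskiy, Y., Suresh, A.T., Wu, Y.: Sample complexity of population recovery. In: Proc. COLT (2017)
23. Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616 (2019)
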